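# Degree-type depth functions determine every absolutely continuous distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a distribution $P$ on $\mathbb R^p$, $p\ge2$, let $d_k(x;P)$ be the probability that the convex hull of $k$ independent observations from $P$ contains $x$. We prove that if $P$ is absolutely continuous, then the depth functions $d_k(\cdot;P)$ determine $P$ among all probability distributions. No smoothness or moments are assumed. It suffices to know them almost everywhere on the convex hull of the support, and for $k$ in any set of integers whose reciprocals have an infinite sum. Further, weak convergence to such a $P$ is equivalent to the convergence of these functions. The halfspace depth, which is obtained from them as a limit, has neither property. The proof gives an inversion formula for the probabilities of halfspaces.

**Keywords:** characterization problem; convex hull; coverage function; data depth; halfspace depth; simplicial depth.

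**AMS subject classifications:** 62H05; 60D05; 44A12.

## 1 Introduction

A depth function replaces a multivariate distribution by a measure of centrality of the points of the space. The *characterization problem* asks whether anything is lost in this replacement. It matters in practice, since procedures that compare distributions through their depths, such as the DD-plots of Liu et al. (1999), cannot separate two distributions with the same depth.

Most work on the problem concerns the halfspace depth of Tukey (1975). It determines empirical and finitely supported distributions (Struyf and Rousseeuw, 1999; Koshevoy, 2002) and those with smooth depth contours (Kong and Zuo, 2010). However, Nagy (2021) found different absolutely continuous distributions with the same halfspace depth at every point.

Cascos (2007) derived two constructions from the convex hull of $k$ independent observations. One is its selection expectation. These sets determine any distribution with finite first moment (Vitale, 1987), because their support functions are expected maxima of univariate projections. The other is the coverage function $d_k$, which for $k=p+1$ is the simplicial depth of Liu (1990). The whole sequence $\{d_k(x;P)\}_k$ is the distribution function of the *degree* of $x$, the number of observations needed to cover it. Cascos showed that these functions share the basic properties of the simplicial depth, and suggested that they reveal features that other depths miss.

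At a fixed point, the $d_k$ have been computed or bounded by Wendel (1962), Jewell and Romano (1982), Wagner and Welzl (2001), Hayakawa et al. (2023) and Leroux (2023), among others. We know of no earlier result that recovers a multivariate density from them. Vitale's argument does not apply, since the coverage function of a random set does not in general determine that of its projections.

We prove that, taken together, the $d_k$ lose nothing about an absolutely continuous distribution $P$. Any distribution with the same coverage functions equals $P$, and any sequence of distributions whose coverage functions converge to those of $P$ converges weakly to $P$. We do not settle the case of two distributions neither of which is absolutely continuous, nor the case of a single value of $k$.

The proof starts by writing the gradient of $d_k$ as an average over the facets of the convex hull, in the manner of Rényi and Sulanke (1963). By varying $k$, the facets can be sorted according to the probability that they cut off, an idea that also underlies the $h$-function of Wagner and Welzl (2001). We then test the sorted facets against a wave of high frequency. This isolates those that are almost equal to a given hyperplane, and so reveals the probability that it cuts off. Locating hyperplanes through singularities is familiar from the microlocal theory of Radon transforms (Guillemin and Sternberg, 1977; Quinto, 1993), but that theory requires smoothness. For a merely integrable density, the obvious bound on the contribution of the remaining facets exceeds the main term. We control it through an exact cancellation among the hyperplanes that pass through $p-1$ observations, which is a continuous relative of the alternation property of Lovász (1971).

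The main theorem is stated in Section 2. Section 3 contains the inversion formula. In Section 4 we deduce the theorem and give some statistical consequences, and Section 5 closes with some remarks. A differentiation lemma is proved in the Appendix.

## 2 Degree-type depth functions

Throughout, $p\ge2$ and $X_1,X_2,\dots$ are independent observations from a distribution $P$ on $\mathbb R^p$. We write
$$d_k(x;P):=\Pr(x\in\mathrm{co}\{X_1,\dots,X_k\}),\qquad N_x:=\inf\{k:x\in\mathrm{co}\{X_1,\dots,X_k\}\},$$
where co denotes the convex hull. Thus $d_k(x;P)=\Pr(N_x\le k)$, and the expected degree depth of Cascos (2007) is $\mathrm{ED}(x;P)=1/\mathbb EN_x$.

The halfspace depth $\mathrm{HD}(x;P)$ is the infimum of the probabilities of the closed halfspaces that contain $x$. For $k>p$,
$$(1-\mathrm{HD}(x;P))^k\le1-d_k(x;P)\le\binom kp(1-\mathrm{HD}(x;P))^{k-p},\tag{1}$$
see Cascos (2007) for the first inequality and Hayakawa et al. (2023, Lemma 12 of the arXiv version) for the second. Hence $\mathrm{HD}=1-\lim_k(1-d_k)^{1/k}$.

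A set $\mathcal K$ of positive integers is a *Müntz set* if $\sum_{k\in\mathcal K}1/k=\infty$.

**Theorem 1.** *Let $P$ be an absolutely continuous distribution on $\mathbb R^p$, let $U$ be the interior of the convex hull of its support, and let $\mathcal K$ be a Müntz set.*

1. *If $Q$ is any distribution on $\mathbb R^p$ with $d_k(x;Q)=d_k(x;P)$ for every $k\in\mathcal K$ and almost every $x\in U$, then $Q=P$.*
2. *A sequence of arbitrary distributions $P_n$ converges weakly to $P$ if and only if $d_k(x;P_n)\to d_k(x;P)$ for every $k\in\mathcal K$ and almost every $x\in U$.*

The "only if" part is a special case of the next lemma.

**Lemma 2.** *If $P_n$ converges weakly to an arbitrary distribution $Q$, then $d_k(x;P_n)\to d_k(x;Q)$ for every $k$ and almost every $x$.*

*Proof.* As a function of $(x_1,\dots,x_k)$, the indicator of $x\in\mathrm{co}\{x_1,\dots,x_k\}$ is continuous unless $x$ lies on the boundary of the hull. Such boundaries have zero volume. By Fubini's theorem, for almost every $x$ the discontinuities form a null set for the $k$-fold product of $Q$. ∎

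### 2.1 Homogeneous coordinates

To avoid moment assumptions we work on the unit sphere $S$ of $\mathbb R^{p+1}$, whose points are written $z=(z_0,z')$. The map $v(x):=(1,x)/\|(1,x)\|$ is a diffeomorphism from $\mathbb R^p$ onto the open upper hemisphere, and we identify a distribution with its image under $v$. Let $V_i:=v(X_i)$, let pos denote the convex cone generated by a set, and put
$$D_k(z;P):=\Pr(z\in\mathrm{pos}\{V_1,\dots,V_k\}).$$
This equals $d_k(z'/z_0;P)$ if $z_0>0$, and vanishes if $z_0<0$.

For a finite measure $Q$ on $S$ and $\zeta\in S$, define
$$F_Q(\zeta):=Q\{v:\langle\zeta,v\rangle\le0\},\qquad M_Q(\zeta):=\sup_{\delta>0}\frac{Q\{v:|\langle\zeta,v\rangle|\le\delta\}}{\delta}.$$
If $Q$ is a distribution on $\mathbb R^p$, $u$ is a unit vector of $\mathbb R^p$ and
$$\zeta(u,c):=(-c,u)/\sqrt{1+c^2},\qquad c\in\mathbb R,\tag{2}$$
then $F_Q(\zeta(u,c))$ is the probability of the halfspace $\{x:\langle u,x\rangle\le c\}$.

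Now let $P$ be absolutely continuous, so that $F_P(-\zeta)=1-F_P(\zeta)$. Choose a Borel density $f$ of $P$ on $S$ that vanishes outside $v(\operatorname{supp}P)$. Let $S_\zeta:=S\cap\zeta^\perp$, and let $\nu_\zeta$ be the measure on $S_\zeta$ with density $f$ with respect to $(p-1)$-dimensional surface measure. Every $v\in S\setminus\{\pm\zeta\}$ can be written uniquely as
$$v=\sqrt{1-s^2}\,\bar v+s\zeta,\qquad \bar v\in S_\zeta,\quad s=\langle\zeta,v\rangle.\tag{3}$$
The following lemma is proved in the Appendix.

**Lemma 3.** *(a) For any finite measure $Q$ on $S$, we have $M_Q(\zeta)<\infty$ for almost every $\zeta$.*

*(b) Let $P$ be absolutely continuous. For almost every $\zeta$, the measure $\nu_\zeta$ is finite and the following holds for every $T>0$. As $\lambda\to\infty$, the image of $\lambda P$ under $v\mapsto(\bar v,\lambda s)$, restricted to $S_\zeta\times[-T,T]$, converges in total variation to the product of $\nu_\zeta$ and Lebesgue measure.*

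We call $\zeta$ *regular* for $P$ if $M_P(\zeta)<\infty$, the conclusion of (b) holds, $\nu_\zeta\ne0$, and $F_P(\zeta)\notin\{0,\frac12,1\}$. For regular $\zeta$ and $z\in\zeta^\perp$, let
$$b_\zeta:=\int\bar v\,d\nu_\zeta(\bar v),\qquad m_\zeta(z):=\int|\det(\bar v_1,\dots,\bar v_p)|\,\mathbf 1\{z\in\mathrm{pos}\{\bar v_1,\dots,\bar v_p\}\}\,d\nu_\zeta^{\otimes p},$$
where the determinant is taken in $\zeta^\perp$. These are the barycenter and a weighted simplicial depth of the section of $P$ by $\zeta^\perp$.

**Lemma 4.** *Let $\zeta$ be regular. Then $b_\zeta$ belongs to the open cone $\widehat U:=\{y(1,x):y>0,\ x\in U\}$. The function $m_\zeta$ is bounded, and continuous except possibly at the origin. Moreover, $m_\zeta(yb_\zeta)=m_\zeta(b_\zeta)>0$ for $y>0$, and $m_\zeta(yb_\zeta)=0$ for $y<0$.*

*Proof.* We drop the subscript $\zeta$. The measure $\nu$ gives no mass to proper subspaces of $\zeta^\perp$ and is carried by the open upper hemisphere. In particular $b_0>0$ and $m(yb)=0$ for $y<0$.

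If $b\notin\widehat U$, separation gives $\xi\ne0$ with $\langle\xi,b\rangle\le0\le\langle\xi,v\rangle$ for all $v\in v(\operatorname{supp}P)$. Then $\langle\xi,\bar v\rangle=0$ for $\nu$-almost every $\bar v$, so $\xi$ is a multiple of $\zeta$. This forces $F_P(\zeta)\in\{0,1\}$, which is excluded.

Boundedness of $m$ and its invariance under positive scaling are clear. A fixed $z\ne0$ lies in the span of $p-1$ of the $\bar v_i$ only on a $\nu^{\otimes p}$-null set, so $m$ is continuous at $z$ by dominated convergence.

Finally, the separation argument applied within $\zeta^\perp$ shows that $b$ is interior to $\mathrm{pos}(\operatorname{supp}\nu)$. It is therefore interior to the cone generated by finitely many points of $\operatorname{supp}\nu$, and this persists when those points are slightly moved. Hence, for some $j\ge p$, the $j$-tuples whose cone contains $b$ have positive $\nu^{\otimes j}$-measure. By Carathéodory's theorem for cones, this holds for $j=p$. The determinant is nonzero almost everywhere, so $m(b)>0$. ∎

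## 3 An inversion formula

In this section $P$ is absolutely continuous and $F=F_P$. We fix $\zeta\in S$, a frequency $\lambda\ge1$, and a nonnegative smooth function $\chi$ on $\mathbb R^{p+1}$ with compact support. The letter $C$ stands for constants that depend only on $p$ and $\chi$. For linearly independent $v_1,\dots,v_j\in S$, $j\le p$, let
$$I(v_1,\dots,v_j):=\int_{\mathrm{pos}\{v_1,\dots,v_j\}}\chi(z)e^{i\lambda\langle\zeta,z\rangle}\,dz,$$
the integral being with respect to $j$-dimensional Lebesgue measure.

### 3.1 Sorting the facets

For a continuous function $\psi$ on $[0,1]$, define
$$A_\lambda(\psi;P):=\mathbb E\sum_\xi\psi(F(\xi))\,\langle\xi,\zeta\rangle\,I(V_1,\dots,V_p),\tag{4}$$
where $\xi$ runs over the two unit normals to the span of $V_1,\dots,V_p$. Exchanging the two normals gives
$$A_\lambda(\psi(1-\cdot);P)=-A_\lambda(\psi;P).\tag{5}$$
The next result shows that $A_\lambda$ can be computed from the depths.

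**Proposition 5.** *For $k\ge p+1$ and $\psi_k(t):=t^{k-p}$,*
$$\binom kpA_\lambda(\psi_k;P)=\int_{\mathbb R^{p+1}}D_k(z;P)\,\partial_\zeta\big(\chi(z)e^{i\lambda\langle\zeta,z\rangle}\big)\,dz,\tag{6}$$
*where $\partial_\zeta$ is the derivative in direction $\zeta$. If $Q_n$ are absolutely continuous and $D_k(\cdot;Q_n)\to D_k(\cdot;P)$ in $L^1(\operatorname{supp}\chi)$ for all $k$ in a Müntz set $\mathcal K$, then $A_\lambda(\psi;Q_n)\to A_\lambda(\psi;P)$ for every continuous $\psi$.*

*Proof.* Almost surely, $\mathrm{pos}\{V_1,\dots,V_k\}$ is a pointed cone with nonempty interior, and each of its facets is generated by exactly $p$ of the $V_i$. Given $V_1,\dots,V_p$, the probability that they generate a facet with outer normal $\xi$ is $F(\xi)^{k-p}$. Applying the divergence theorem to the cone and taking expectations gives (6).

The second assertion thus holds for $\psi_k$ with $k\in\mathcal K$, $k>p$. It also holds for constants, on which $A_\lambda$ vanishes by (5). Müntz's theorem states that $1$ and the powers $t^j$, for $j$ in a Müntz set, span a dense subspace of the continuous functions on $[0,1]$ (Borwein and Erdélyi, 1995, Chapter 4). Since $|A_\lambda(\psi;\cdot)|\le C\sup|\psi|$ for every distribution, the result follows. ∎

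We will evaluate $A_\lambda$ on a narrow window. Let
$$\eta(\tau):=(1-|\tau|)_+=\int_{\mathbb R}\widehat\eta(y)e^{-i\tau y}\,dy,\qquad\widehat\eta(y)=\frac{1-\cos y}{\pi y^2},$$
and for $t\in[0,1]$ put
$$B_\lambda(t;P):=\lambda^pA_\lambda\big(\eta(\lambda(\cdot-t));P\big).$$

**Theorem 6.** *Let $P$ be absolutely continuous and $\zeta$ regular for $P$. For every $t\in[0,1]$,*
$$\lim_{\lambda\to\infty}B_\lambda(t;P)=\begin{cases}\ \ \,c_\zeta&\text{if }t=F(\zeta),\\-c_\zeta&\text{if }t=1-F(\zeta),\\\ \ \,0&\text{otherwise,}\end{cases}$$
*where*
$$c_\zeta:=(2\pi)^p\,m_\zeta(b_\zeta)\int_0^\infty\widehat\eta(y)\,\chi(yb_\zeta)\,dy.$$
*We have $c_\zeta>0$ whenever $\chi(b_\zeta)>0$ or $\chi(0)>0$.*

Thus, if $\chi(0)>0$, the probability of the halfspace given by a regular $\zeta$ is the only $t$ at which the limit is positive.

For the proof we separate the facets whose normals are close to $\pm\zeta$ from the rest. Let
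$$a(\xi):=\zeta-\langle\zeta,\xi\rangle\xi,\qquad r(\xi):=\|a(\xi)\|=\sqrt{1-\langle\zeta,\xi\rangle^2}.$$
Both are even in $\xi$. Since $a(\xi)$ is the projection of $\zeta$ on $\xi^\perp$,
$$|\langle\zeta,v\rangle|\le r(\xi)\qquad\text{for all }v\in S\cap\xi^\perp.\tag{7}$$
Fix once and for all a smooth $\kappa:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $R\ge2$, define $B^R_\lambda(t;P)$ in the same way as $B_\lambda(t;P)$, but with the additional factor $\kappa(\lambda r(\xi)/R)$ inside the sum in (4).

### 3.2 Distant facets

**Lemma 7.** *For linearly independent $v_1,\dots,v_j\in S$, $j\le p$,*
$$|I(v_1,\dots,v_j)|\le C\prod_{l=1}^j\frac1{1+\lambda|\langle\zeta,v_l\rangle|}.$$
*The same bound holds if $\chi$ is replaced by its derivative in any unit direction.*

*Proof.* Put $s_l=\langle\zeta,v_l\rangle$. For $J\subseteq\{1,\dots,j\}$, let $\mathrm{vol}(J)$ be the volume of the parallelotope spanned by $\{v_l:l\in J\}$, with $\mathrm{vol}(\emptyset)=1$. As the $v_l$ are unit vectors, $\mathrm{vol}(\{1,\dots,j\})\le\mathrm{vol}(J)$. We have
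$$I(v_1,\dots,v_j)=\mathrm{vol}(\{1,\dots,j\})\int_{[0,\infty)^j}\chi\Big(\sum_ly_lv_l\Big)e^{i\lambda\sum_ly_ls_l}\,dy.$$
Integrate by parts once in each $y_l$ with $\lambda|s_l|\ge1$. This extracts the factor $(\lambda|s_l|)^{-1}$ for each such $l$, and leaves at most $2^j$ terms. Each of them is bounded by
$$\mathrm{vol}(J)\int_{[0,\infty)^J}\Big|\tilde\chi\Big(\sum_{l\in J}y_lv_l\Big)\Big|\,dy$$
for some $J$, where $\tilde\chi$ is a derivative of $\chi$ of order at most $j$ in unit directions. This is the integral of $|\tilde\chi|$ over a cone of dimension $|J|$, so it is at most $C$. The proof for a derivative of $\chi$ is identical. ∎

The next proposition is the main estimate. It involves $P$ only through the probabilities of slabs, which will allow us to apply it to approximations of a singular distribution.

**Proposition 8.** *Let $P$ be absolutely continuous, $R\ge2$ and $M\ge1$. Suppose that*
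$$P\{v:|\langle\zeta,v\rangle|\le\delta\}\le M\delta\qquad\text{for all }\delta\ge1/\lambda.\tag{8}$$
*Then, for every $t\in[0,1]$,*
$$|B_\lambda(t;P)-B_\lambda^R(t;P)|\le CM^p\frac{(\log R)^p}{R}.\tag{9}$$
*Further, $B_\lambda^R(t;P)=0$ if $t$ is at distance more than $(3MR+1)/\lambda$ from both $F(\zeta)$ and $1-F(\zeta)$.*

*Proof.* We begin with the last assertion. If $r(\xi)\le2R/\lambda$ and $\langle\xi,\zeta\rangle\ge0$, then $\|\xi-\zeta\|\le\sqrt2\,r(\xi)\le3R/\lambda$. The hemispheres that define $F(\xi)$ and $F(\zeta)$ differ only inside the slab $|\langle\zeta,v\rangle|\le3R/\lambda$. Hence
$$|F(\xi)-F(\zeta)|\le3MR/\lambda,\tag{10}$$
and the window vanishes at both $F(\xi)$ and $F(-\xi)=1-F(\xi)$.

We turn to (9). Write $\psi=\eta(\lambda(\cdot-t))$, so that $0\le\psi\le1$ and $\int_0^1\psi\le1/\lambda$. The function $\theta(r):=\kappa(r/2)-\kappa(r)$ is supported in $[1,4]$, and
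$$1-\kappa(\lambda r/R)=\sum_{j\ge0}\theta(r/\rho_j),\qquad\rho_j:=2^jR/\lambda.$$
For $\rho=\rho_j$, let
$$T_\rho:=\mathbb E\sum_\xi\psi(F(\xi))\,\langle\xi,\zeta\rangle\,\theta(r(\xi)/\rho)\,I(V_1,\dots,V_p).$$
It is enough to prove that
$$\lambda^p|T_\rho|\le CM^p\frac{(\log\lambda\rho)^p}{\lambda\rho},\tag{11}$$
because $\lambda\rho_j=2^jR$ and the sum of (11) over $j$ gives (9).

By (7), only observations with $|\langle\zeta,V_l\rangle|\le4\rho$ contribute to $T_\rho$. Splitting this range into dyadic pieces and using (8), we obtain
$$L:=\mathbb E\,\frac{\mathbf 1\{|\langle\zeta,V_1\rangle|\le4\rho\}}{1+\lambda|\langle\zeta,V_1\rangle|}\le\frac{CM\log\lambda\rho}{\lambda}.\tag{12}$$

*Step 1: from facets to their boundaries.* Write $a=a(\xi)$ and $r=r(\xi)$. Apply the divergence theorem in $\xi^\perp$ to the field $\chi(z)e^{i\lambda\langle\zeta,z\rangle}a$ on the cone $\mathrm{pos}\{V_1,\dots,V_p\}$. Since $\langle a,\zeta\rangle=r^2$, it gives
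$$I(V_1,\dots,V_p)=\frac1{i\lambda r^2}\sum_{l=1}^p\langle\zeta,n_l\rangle\,I\big((V_j)_{j\ne l}\big)-\frac1{i\lambda r}\,I'(V_1,\dots,V_p).\tag{13}$$
Here $n_l\in\xi^\perp$ is the outer unit normal to the face opposite to $V_l$, and $I'$ is $I$ with $\chi$ replaced by its derivative in direction $a/r$. By Lemma 7 and independence, the last term of (13) contributes at most $CL^p/(\lambda\rho)$ to $|T_\rho|$. By (12), this is within the bound (11).

The other $p$ terms contribute equally, so it remains to consider $l=p$.

*Step 2: cancellation around a face.* Condition on $V_1,\dots,V_{p-1}$. The orthogonal complement of their span is a plane. Parametrize its unit vectors by angle as $e(\omega)$, and let $e'(\omega)=e(\omega+\pi/2)$. The projection of $V_p$ on this plane points in a direction $e(\omega)$, where $\omega$ has an atomless distribution $\alpha$ on the circle. For this $\omega$, we have $n_p=-e(\omega)$ and $\xi=\pm e'(\omega)$. Define
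$$\Gamma(\omega):=F(e'(\omega))=\alpha([\omega-\pi,\omega]),\qquad\psi^\circ(\tau):=\psi(\tau)-\psi(1-\tau),$$
and, with $r=r(e'(\omega))$,
$$h(\omega):=\langle\zeta,e(\omega)\rangle\,\langle\zeta,e'(\omega)\rangle\,\frac{\theta(r/\rho)}{r^2}.$$
The contribution of the term $l=p$ to $T_\rho$ is
$$-\frac1{i\lambda}\,\mathbb E\Big[I(V_1,\dots,V_{p-1})\int h\,\psi^\circ(\Gamma)\,d\alpha\Big].\tag{14}$$

The function $h$ is smooth and $\pi$-periodic. On the other hand $\Gamma(\omega+\pi)=1-\Gamma(\omega)$, so $\psi^\circ(\Gamma)$ changes sign under a shift by $\pi$. Moreover, $\Gamma$ is continuous and of bounded variation, and $d\Gamma$ is the difference between $\alpha$ and its shift by $\pi$. With $\Psi(\tau):=\int_0^\tau\psi^\circ$, it follows that
$$\int h\,\psi^\circ(\Gamma)\,d\alpha=\frac12\int h\,\psi^\circ(\Gamma)\,d\Gamma=-\frac12\int_0^{2\pi}\Psi(\Gamma(\omega))\,h'(\omega)\,d\omega.\tag{15}$$
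The point of this identity is that $|\Psi|\le2/\lambda$, however irregular $\alpha$ may be.

To estimate $h'$, choose $\gamma\in[0,1]$ and $\omega_0$ with
$$\langle\zeta,e'(\omega)\rangle=\gamma\cos(\omega-\omega_0),\qquad|\langle\zeta,e(\omega)\rangle|=\gamma|\sin(\omega-\omega_0)|.$$
Then $r^2=1-\gamma^2\cos^2(\omega-\omega_0)$, so $r\ge|\sin(\omega-\omega_0)|$, and $|dr/d\omega|\le1$ where $r>0$. On the support of $h$ we have $\rho\le r\le4\rho$. Thus that support has length at most $C\rho$, and $|h'|\le C/\rho^2$. Consequently (15) is at most $C/(\lambda\rho)$ in absolute value.

By (7), $h$ vanishes identically unless $|\langle\zeta,V_l\rangle|\le4\rho$ for all $l\le p-1$. Lemma 7 now bounds (14) by
$$\frac{C}{\lambda\rho}\cdot\frac{L^{p-1}}{\lambda}.$$
Together with (12), this proves (11). ∎

### 3.3 Nearby facets

**Proposition 9.** *If $\zeta$ is regular for $P$, then*
$$\lim_{R\to\infty}\,\lim_{\lambda\to\infty}B^R_\lambda(F(\zeta);P)=c_\zeta.$$

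*Proof.* Write $\nu,b,m$ for $\nu_\zeta,b_\zeta,m_\zeta$, and fix $R$. Since $F(\zeta)\ne\frac12$, inequality (10) shows that for large $\lambda$ only the normal $\xi$ with $\langle\xi,\zeta\rangle>0$ contributes.

Use the coordinates $(\bar v_l,\tau_l)$ for $V_l$, where $\tau_l=\lambda s_l$, see (3). By (7), the integrand vanishes unless all $|\tau_l|\le2R$. Hence $B_\lambda^R(F(\zeta);P)$ is the integral of the uniformly bounded function
$$\eta\big(\lambda(F(\xi)-F(\zeta))\big)\,\langle\xi,\zeta\rangle\,\kappa(\lambda r(\xi)/R)\,I(V_1,\dots,V_p)\tag{16}$$
with respect to the $p$-fold product of the rescaled measure of Lemma 3(b), with $T=2R$. This product converges in total variation, so we only need the pointwise limit of (16) almost everywhere for the limit measure.

Fix linearly independent $\bar v_1,\dots,\bar v_p$ and reals $\tau_1,\dots,\tau_p$. Define $w_\lambda,w\in\zeta^\perp$ by
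$$\langle w_\lambda,V_l\rangle=\tau_l,\qquad\langle w,\bar v_l\rangle=\tau_l,\qquad l=1,\dots,p.$$
As $\lambda\to\infty$, we have $V_l\to\bar v_l$ and $w_\lambda\to w$. The normal $\xi$ is a positive multiple of $\zeta-w_\lambda/\lambda$, so $\langle\xi,\zeta\rangle\to1$ and $\lambda r(\xi)\to\|w\|$. On $\xi^\perp$ we have $\lambda\langle\zeta,z\rangle=\langle w_\lambda,z\rangle$, whence
$$I(V_1,\dots,V_p)\to\int_{\mathrm{pos}\{\bar v_1,\dots,\bar v_p\}}\chi(z)e^{i\langle w,z\rangle}\,dz.$$
Also $F(\xi)=P\{v:\lambda\langle\zeta,v\rangle\le\langle w_\lambda,v\rangle\}$. Lemma 3(b), with $T>\|w\|$, therefore gives
$$\lambda(F(\xi)-F(\zeta))\to\int\langle w,\bar v\rangle\,d\nu(\bar v)=\langle w,b\rangle.$$

Now change variables from $(\tau_1,\dots,\tau_p)$ to $w$. The Jacobian is $|\det(\bar v_1,\dots,\bar v_p)|$, and the limit of (16) vanishes unless $\|w\|\le2R$, in which case all $|\tau_l|\le2R$. We obtain
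$$\begin{aligned}\lim_{\lambda\to\infty}B_\lambda^R(F(\zeta);P)&=\int_{\zeta^\perp}\eta(\langle w,b\rangle)\,\kappa(\|w\|/R)\int_{\zeta^\perp}\chi(z)m(z)e^{i\langle w,z\rangle}\,dz\,dw\\&=\int_{\mathbb R}\widehat\eta(y)\int_{\zeta^\perp}\chi(z)m(z)\,R^p\,\Phi(R(z-yb))\,dz\,dy,\end{aligned}$$
where $\Phi(z):=\int_{\zeta^\perp}\kappa(\|w\|)e^{i\langle w,z\rangle}dw$ is a Schwartz function with integral $(2\pi)^p$.

By Lemma 4, the last inner integral is bounded uniformly in $R$ and $y$. As $R\to\infty$, it tends to $(2\pi)^p\chi(yb)m(b)$ for $y>0$, and to $0$ for $y<0$. Dominated convergence completes the proof. ∎

*Proof of Theorem 6.* Condition (8) holds for every $\lambda$ with $M=\max\{1,M_P(\zeta)\}$. For $t=F(\zeta)$, combine (9) with Proposition 9, letting first $\lambda$ and then $R$ tend to infinity. The case $t=1-F(\zeta)$ follows from (5), since $\eta$ is even. For any other $t$, Proposition 8 gives $B^R_\lambda(t;P)=0$ for large $\lambda$, and (9) shows that the limit is $0$. Finally, the claim on the sign of $c_\zeta$ holds because $m_\zeta(b_\zeta)>0$ and $\widehat\eta>0$ almost everywhere. ∎

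## 4 Characterization and continuity

*Proof of Theorem 1.* Statement 1 follows from statement 2 applied to a constant sequence. By Lemma 2, only the "if" part of statement 2 remains.

*Step 1: smoothing.* Let $Q_n$ be the convolution of $P_n$ with a centered normal distribution with covariance $\delta_n^2$ times the identity. By Lemma 2 we can choose $\delta_n\in(0,1/n)$ so small that
$$\int_{\|x\|\le n}|d_k(x;Q_n)-d_k(x;P_n)|\,dx\le1/n\qquad\text{for all }k\le n.$$
The $Q_n$ are absolutely continuous. For each $k\in\mathcal K$, we have $D_k(\cdot;Q_n)\to D_k(\cdot;P)$ in $L^1$ on compact subsets of $\widehat U$.

It suffices to show that $Q_n\to P$ weakly. The closed upper hemisphere is compact, so we may assume that $Q_n$ converges weakly there to a probability $Q$, and we must prove that $Q=P$. At this stage $Q$ might be singular, and might give mass to the equator $\{z_0=0\}$.

*Step 2: halfspaces.* We claim that if $\zeta$ is regular for $P$ and $M_Q(\zeta)<\infty$, then
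$$F_Q(\zeta)\in\{F_P(\zeta),\,1-F_P(\zeta)\}.\tag{17}$$
Suppose not, and put $t=F_P(\zeta)$. By Lemma 4 we can take $\chi$ supported in $\widehat U$ with $\chi(b_\zeta)>0$, so that $c_\zeta>0$.

Let $M=2(M_Q(\zeta)+1)$ and fix $R\ge2$. Take $\lambda$ so large that $t$ is at distance more than $2(3MR+1)/\lambda$ from both $F_Q(\zeta)$ and $1-F_Q(\zeta)$.

Since $M_Q(\zeta)<\infty$, we have $Q(S_\zeta)=0$, and thus $F_{Q_n}(\zeta)\to F_Q(\zeta)$. Apply the portmanteau theorem to the finitely many closed slabs $|\langle\zeta,v\rangle|\le2^j/\lambda$ with $1\le2^j\le2\lambda$. It shows that $Q_n$ satisfies (8) for all large $n$. For large $n$, Proposition 8 therefore gives $B^R_\lambda(t;Q_n)=0$ and
$$|B_\lambda(t;Q_n)|\le CM^p(\log R)^p/R.$$
By Proposition 5, the same bound holds for $B_\lambda(t;P)$. Letting $\lambda\to\infty$ and using Theorem 6, we get $c_\zeta\le CM^p(\log R)^p/R$. This is false for large $R$, which proves (17).

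*Step 3: projections.* The map (2) is a diffeomorphism onto $S$ minus its poles. By Fubini's theorem, for almost every $u$ the conclusions of Lemma 3, for $P$ and for $Q$, hold at $\zeta(u,c)$ for almost every $c$. Fix such a $u$, and let
$$G(c):=F_P(\zeta(u,c)),\qquad\tilde G(c):=F_Q(\zeta(u,c)).$$
Both functions are nondecreasing, and $G$ is the distribution function of $\langle u,X_1\rangle$. Its density at $c$ is the integral of the density of $P$ over the hyperplane $\langle u,x\rangle=c$, which is positive exactly when $\nu_{\zeta(u,c)}\ne0$. Hence (17) applies at $\zeta(u,c)$ for almost every $c$ with respect to $dG$. So there are a dense set of $t\in(0,1)\setminus\{\frac12\}$ and points $c_t$ such that
$$G(c_t)=t,\qquad\tilde G(c_t)\in\{t,1-t\}.$$

The value $1-t$ cannot occur. Suppose that $\tilde G(c_t)=1-t$, and take $t'$ in the dense set strictly between $t$ and $\frac12$. If $t<\frac12$, then $c_{t'}>c_t$ but $\tilde G(c_{t'})<1-t$. If $t>\frac12$, then $c_{t'}<c_t$ but $\tilde G(c_{t'})>1-t$. Both contradict monotonicity.

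Thus $\tilde G(c_t)=t$ on a dense set of $t$, and monotonicity gives $\tilde G=G$ everywhere. The mass that $Q$ gives to the equator is $\tilde G(-\infty)+1-\tilde G(\infty)=0$. So $Q$ is a distribution on $\mathbb R^p$, and it has the same projections as $P$ in almost every direction. By continuity their characteristic functions coincide, and $Q=P$. ∎

### 4.1 Statistical consequences

Although we do not show that one fixed $d_k$ separates all pairs of distributions, each pair with an absolutely continuous member is separated by almost all of them.

**Corollary 10.** *Let $P$ be absolutely continuous and $Q\ne P$. The set of $k$ for which $d_k(\cdot;P)=d_k(\cdot;Q)$ almost everywhere has a finite sum of reciprocals. In particular it has density zero.*

**Example 11.** Following Nagy (2021), consider the distributions on $\mathbb R^p$ with characteristic functions
$$\exp\Big(-\sum_j|u_j|^{1/2}\Big)\qquad\text{and}\qquad\exp\Big(-\Big(\sum_j|u_j|\Big)^{1/2}\Big).$$
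They have the same halfspace depth at every point, and both have densities because these functions are integrable. By (1), their sequences $(1-d_k(x))^{1/k}$ have the same limit at every $x$. Nevertheless, by Corollary 10, their depths $d_k$ differ for all $k$ outside a set of density zero.

The expected degree depth records the first moment of the degree. All the moments together are sufficient.

**Corollary 12.** *Let $P$ be absolutely continuous and $Q$ arbitrary. If for almost every $x\in U$ the degree $N_x$ has the same moments of all orders under $P$ and $Q$, then $Q=P$.*

*Proof.* For $x\in U$, the probability of a halfspace with $x$ on its boundary is a positive continuous function of its unit normal. Hence $\mathrm{HD}(x;P)>0$. By (1), $N_x$ has an exponential tail under $P$, so its law is determined by its moments. Now apply Theorem 1. ∎

Theorem 1 also justifies DD-plots based on this family. Suppose that $P$ has a density that is positive almost everywhere on $U$, and let $X$ have distribution $P$. Then the points $(d_k(X;P),d_k(X;Q))$ lie almost surely on the diagonal for all $k$ if and only if $Q=P$.

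Finally, we obtain a goodness-of-fit test that is consistent against every alternative. Let $W$ be a distribution whose density is positive almost everywhere on $U$, and define
$$\Delta(Q_1,Q_2):=\sum_{k\ge1}2^{-k}\int|d_k(x;Q_1)-d_k(x;Q_2)|\,dW(x).$$

**Corollary 13.** *Let $P$ be absolutely continuous and $\gamma\in(0,1)$. Let $\widehat Q_n$ be the empirical distribution of $n$ independent observations from an arbitrary distribution $Q$. The test that rejects $Q=P$ when $\Delta(\widehat Q_n,P)>5/(\gamma\sqrt n)$ has level at most $\gamma$, and its power tends to one for every $Q\ne P$.*

*Proof.* The statistic $d_k(x;\widehat Q_n)$ is an average over $k$-tuples of indices, of which a proportion at most $k^2/(2n)$ contain a repetition. This bounds its bias. Changing one observation changes it by at most $k/n$, so its variance is at most $k^2/n$ by the Efron–Stein inequality. Therefore
$$\mathbb E\,\Delta(\widehat Q_n,Q)\le\sum_{k\ge1}2^{-k}\Big(\frac k{\sqrt n}+\frac{k^2}{2n}\Big)\le\frac5{\sqrt n}.$$
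Markov's inequality gives the level. If $Q\ne P$, then $\Delta(Q,P)>0$ by Theorem 1, and $\Delta(\widehat Q_n,P)\to\Delta(Q,P)$ in probability. ∎

## 5 Concluding remarks

The degree-type depths are affine invariant, need no moment assumptions, and together identify every absolutely continuous distribution. The inversion formula is also local. The probability of a halfspace given by a regular $\zeta$ is read from the depths near one point, the barycenter of the section by its boundary. The same point appears in Dupin's theorem on floating bodies, see Nagy et al. (2019). When it lies on the depth contour that corresponds to the halfspace, the halfspace depth also records that probability. The $d_k$ record it in either case.

Two questions are not answered here. First, absolute continuity of $P$ ensures that a typical hyperplane carries a nondegenerate section of $P$, and our argument does not compare two singular distributions. Second, the windows of Section 3 require infinitely many values of $k$. The results therefore do not decide whether the simplicial depth alone, or the expected degree depth alone, determines a density.

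## Appendix

**Slabs around a typical hyperplane.** We prove Lemma 3. Let $\sigma$ be the surface measure of $S$. Here $C$ and $c$ denote positive constants that depend only on $p$.

*Proof of (a).* Let $\sigma_v$ be the uniform probability on $S\cap v^\perp$. The measure $Q^*:=\int\sigma_v\,dQ(v)$ has the same total mass as $Q$.

If $|\langle\zeta,v\rangle|\le\delta\le1$, then $\zeta$ is within distance $\sqrt2\,\delta$ of $S\cap v^\perp$. The ball $B(\zeta,3\delta)$ then has $\sigma_v$-measure at least $c\delta^{p-1}$. Consequently
$$\frac{Q\{v:|\langle\zeta,v\rangle|\le\delta\}}{\delta}\le C\,\frac{Q^*(B(\zeta,3\delta))}{\delta^p}.$$
Values $\delta>1$ do not affect the supremum that defines $M_Q$. Thus $M_Q$ is at most a constant times the Hardy–Littlewood maximal function of $Q^*$ on $S$. The weak-type inequality for that maximal function (Stein, 1993, Chapter I) gives
$$\sigma\{\zeta:M_Q(\zeta)>y\}\le C\,Q(S)/y\qquad\text{for all }y>0,\tag{18}$$
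and (a) follows. ∎

*Proof of (b).* For an integrable Borel function $g$ on $S$, put $\mathcal Rg(\zeta):=\int_{S_\zeta}|g|$. By rotation invariance, $\int\mathcal Rg\,d\sigma=C\|g\|_1$. In particular $\nu_\zeta$ is finite for almost every $\zeta$. Define
$$\Omega g(\zeta):=\limsup_{\delta\to0}\frac1\delta\int_{-\delta}^\delta\int_{S_\zeta}\big|g(\sqrt{1-s^2}\,\bar v+s\zeta)-g(\bar v)\big|\,d\bar v\,ds.$$
In the coordinates (3), the surface measure is $(1-s^2)^{(p-2)/2}\,d\bar v\,ds$. Hence
$$\Omega g\le M_{|g|\sigma}+2\,\mathcal Rg.$$
If $g$ is continuous, then $\Omega g=0$, so $\Omega f\le\Omega(f-g)$. By (18) and Markov's inequality, the set where $\Omega f>y$ has outer measure at most $C\|f-g\|_1/y$. Continuous functions are dense in $L^1(S)$, so $\Omega f=0$ almost everywhere.

The rescaled measure in (b) has density
$$(1-\tau^2/\lambda^2)^{(p-2)/2}\,f\big(\sqrt{1-\tau^2/\lambda^2}\,\bar v+\tau\zeta/\lambda\big)$$
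at $(\bar v,\tau)$. If $\nu_\zeta$ is finite and $\Omega f(\zeta)=0$, this density converges to $f(\bar v)$ in $L^1(S_\zeta\times[-T,T])$ for every $T$, which is the assertion. ∎
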